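# Dithered DE/rand/1 with N Individuals Approaches a Nondegenerate Interior Global Minimizer at a Linear Rate for exp(c√N) Generations

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a linear rate of convergence for differential evolution with a finite population. The variant analyzed is DE/rand/1 with crossover rate one. Its scale factor is drawn for each trial from a bounded nonincreasing density that is positive on $[0,1)$, such as the uniform density on $[0,1]$. The objective is defined on a compact subset of $\mathbf R^n$ and may be multimodal and discontinuous. It must have a well-separated interior global minimizer, near which it is a positive definite quadratic up to a cubic error. The initial density must be bounded, and bounded below near that point. With probability $1-O(1/N)$, the better half of a population of size $N$ then approaches the minimizer geometrically throughout the first $\exp(c\sqrt N)$ generations. The exponent per generation is at least of order $n^{-3/2}$ and does not depend on the objective, although the other constants do. Some limit on the number of generations is necessary: for convex quadratics on convex domains, with $n\ge2$ and $N\ge7$, a linear rate almost surely cannot last forever.

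## 1 Introduction

Differential evolution (DE) [15, 17] is a real-coded evolutionary algorithm (EA) for the problem

$$\min f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbf R^n$ is compact, for example a polytope. DE stores no step length. It perturbs one member of the population by a multiple of the difference of two others, so the population itself sets the size and shape of the steps.

Hart [9] sought exact analyses of step length adaptation in real-coded EAs on nonconvex, multimodal problems. His approach confines the population to a mesh. This excludes blending recombination, and he names the design of such operators as an unresolved issue. DE is a natural test of what can be proved without a mesh. Like pattern search, it samples along a finite symmetric set of directions. However, all of its trial points are affine blends, and no safeguard keeps the directions from degenerating or shrinking too quickly.

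This paper shows that a large DE population keeps itself centered on the minimizer and spread in every direction while it contracts geometrically. The scope of the result is as follows.

- **Algorithm.** We analyze the actual finite-population process, with no added mutation, restart or sufficient decrease test. The crossover rate is one, and the scale factor is random with a bounded nonincreasing density that is positive on $[0,1)$.
- **Problem.** The global minimizer must be well separated, nondegenerate, interior and covered by the initial density. Elsewhere $f$ is only assumed to be measurable.
- **Rate.** With high probability, the distance to the global minimizer decreases geometrically for $\exp(c\sqrt N)$ generations. The exponent is explicit and independent of the conditioning.
- **Cost.** For a fixed problem and confidence level, accuracy $\epsilon$ needs a population of size $O((\log\log\epsilon^{-1})^2)$. The hidden constant is not explicit and may be very large.

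To our knowledge, no rate of convergence was previously proved for finite-population DE, even for $f(x)=|x|^2$.

Section 2 describes the algorithm and earlier work. Section 3 states the results and develops the basic estimates. Sections 4 and 5 treat infinite and finite populations, and Section 6 proves that the linear phase must end.

## 2 Differential Evolution

Figure 1 gives the algorithm. Drawing a new scale factor $F$ for each trial is known as *dither* [15].

```
Given N ≥ 4, draw x_1^0, ..., x_N^0 independently from a density p_0 on Ω
Repeat t = 0, 1, ...
    For i = 1 : N, independently
        Draw distinct j, k, l uniformly from {1, ..., N} \ {i}
        Draw F
        y = x_j^t + F (x_k^t - x_l^t)
        If (y ∈ Ω and f(y) ≤ f(x_i^t))   x_i^{t+1} = y
        Else                              x_i^{t+1} = x_i^t
```

Figure 1: **DE/rand/1 with dither and crossover rate one**

We call $x_i^t$ the *target*, $x_j^t$ the *base*, $x_k^t$ and $x_l^t$ the *donors*, and $y$ the *trial*.

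**Assumption 1** *The set $\Omega$ is compact and $f:\Omega\to\mathbf R$ is Borel measurable. There are an interior point $\hat x$ and a positive definite matrix $H$ such that*

$$f(x)=f(\hat x)+(x-\hat x)^TH(x-\hat x)+O(|x-\hat x|^3)\quad\text{as }x\to\hat x,$$

*and $\inf\{f(x): x\in\Omega,\ |x-\hat x|\ge r\}>f(\hat x)$ for every $r>0$.*

**Assumption 2** *The density $p_0$ is bounded, and it is bounded away from zero near $\hat x$. The factor $F$ has a bounded nonincreasing density on $[0,\infty)$ that is positive on $[0,1)$.*

Examples for $F$ are the uniform laws on $[0,1]$ and $[0,2]$. The centered normal factor of [1] is also covered, since the sign of $F$ can be absorbed by exchanging the donors. We write $\omega=P(F\le1)$.

### 2.1 Convergence Theory

Opara and Arabas [13] survey the theory of DE. Zaharie [19] computes the effect of variation on the population variance. Ghosh et al. [6] study asymptotic convergence in an infinite-population model. For finite populations, Locatelli and Vasile [11] show that basic DE can fail even on convex functions, and they modify it to obtain convergence on strictly convex ones.

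More is known for EAs that store a step length. Glasmachers [8] and He [10] prove stationary-point results for the (1+1) evolution strategy, the latter with complexity bounds. Gissler [7] proves linear convergence of evolution strategies started near a local minimizer. Fornasier, Klock and Riedl [5] prove global convergence of consensus-based optimization to a prescribed accuracy by way of its mean-field limit.

We use three classical ideas. The first is the calculus of symmetric unimodal functions, due to Anderson [2] and Sherman [16]. The second, from Del Moral and Guionnet [3], is that a particle approximation stays accurate if the underlying flow forgets its initial state. The third is the splitting of a measure along a minorization [12]. The difficulty for DE is that the mixing needed to forget is supplied by the population itself, at a scale that tends to zero.

## 3 Convergence Analysis

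### 3.1 Overview

**Theorem 1** *Under Assumptions 1 and 2 there are $C,c>0$, independent of $N$, such that the following holds with probability at least $1-C/N$. For every $t\le\exp(c\sqrt N)$, each of the $\lceil N/2\rceil$ best members $x$ of generation $t$ satisfies*

$$|x-\hat x|\le C\exp\left(-\frac{\omega\,t}{1000\,n^{3/2}}\right).$$

**Corollary 1** *Under Assumptions 1 and 2, fix a confidence level less than one. As $\epsilon\to0$, DE with a suitable $N=O((\log\log\epsilon^{-1})^2)$ reaches distance $\epsilon$ from $\hat x$, at that confidence, within $O(\log\epsilon^{-1}\,(\log\log\epsilon^{-1})^2)$ evaluations.*

The corollary follows by taking $t=O(\log\epsilon^{-1})$. The next theorem shows that Theorem 1 cannot hold for all $t$.

**Theorem 2** *In addition to Assumptions 1 and 2, let $\Omega$ be convex, $f$ quadratic, $n\ge2$ and $N\ge7$. Then $t^{-1}\log\min_i|x_i^t-\hat x|\to0$ with probability one.*

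The main observation is that a nonincreasing density for $F$ makes the step a mixture of uniform laws on centered segments, whatever the population is. Near $\hat x$, one generation therefore acts almost as a linear operator that preserves symmetric unimodal functions. We use this to center the infinite population, and then to remove the sampling errors of a finite one.

### 3.2 Notation

DE commutes with invertible affine maps, so we take $\hat x=0$, $H=I$ and $f(0)=0$. Let $g=\sqrt f$ on $\Omega$ and $g=\infty$ elsewhere. Positive constants $C,c$ may depend on the data in the assumptions and on constants fixed earlier. They never depend on $N$ or on time. We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $|\mu|$ for the mass of a measure. A *slab* is the region between two parallel hyperplanes.

By Assumption 1, $g(x)\ge c|x|$, and there are $C_0,\bar r>0$ with $C_0\bar r\le1/(100n)$ such that

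$$\min\{|x|,g(x)\}\le r\le\bar r\quad\Longrightarrow\quad \frac{|x|}{1+C_0r}\le g(x)\le(1+C_0r)|x|. \tag{2}$$

For a probability measure $\rho$ on $\Omega$, let $D$ be the law of $F(b-b')$, where $b,b'$ are independent with law $\rho$. The trial law is $\nu=\rho*D$. The winner between a target and an independent trial has law

$$\Phi\rho(dx)=\nu\big(g>g(x)\big)\,\rho(dx)+\rho\big(g\ge g(x)\big)\,\nu(dx). \tag{3}$$

The *median* of $\rho$ is the least $R$ with $\rho(g\le R)\ge1/2$. From (2) and (3),

$$\Phi\rho(g>r)=\rho(g>r)\,\nu(g>r),\qquad \nu(g\le4r)\ge\omega\,\rho(g\le r)^3\ \ \text{if }4r\le\bar r. \tag{4}$$

Assumption 2 gives $P(F\le s)\ge\omega s$ for $s\le1$. For fixed vectors $a,d$ it also gives

$$P(|a+Fd|\le w)\le\frac{Cw}{\max\{|a|,|d|\}}. \tag{5}$$

Indeed, $F$ must lie in an interval of length at most $2w/|d|$, and its density is bounded. If $w\le|a|/2$, then $F\ge|a|/(2|d|)$ on this interval, so the density there is at most $2|d|/|a|$.

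### 3.3 Unimodal Functions

Call $v\ge0$ *unimodal* if it is a positive mixture of indicators of convex sets symmetric about $0$. This class is closed under sums and products. It contains the radially nonincreasing functions and the even log-concave functions. If $v$ is unimodal, $E$ is symmetric and convex, $\alpha\ge0$ and $\lambda\ge1$, then

$$\int_{E+x}v\le\int_Ev,\qquad \int\alpha(x/\lambda)\,v(x)\,dx\le\lambda^n\int\alpha v. \tag{6}$$

The first inequality is Anderson's [2]. The second follows from $v(\lambda x)\le v(x)$.

By Khinchine's theorem [4], $F$ has the law of $|U|\Xi$, where $U$ is uniform on $[-1,1]$ and $\Xi>0$ is independent of $U$. Hence $D$ is the law of $Uh$ with $h=\Xi(b-b')$. Convolving the indicator of a symmetric convex set with the uniform law on $[-h,h]$ gives an even log-concave function [14]. So convolution with $D$ preserves unimodality, for every $\rho$.

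A *radial step* is an operator

$$L\mu=\alpha\mu+\beta\,(\mu*D),$$

where the *weights* $\alpha,\beta:\mathbf R^n\to[0,1]$ are radially nonincreasing. We call the two terms a *stay* and a *jump*. Both $L$ and its adjoint $L^*v=\alpha v+D*(\beta v)$ preserve unimodality. We write $L_{s,t}=L_{t-1}\cdots L_s$.

**Lemma 1** *Let $\sigma,v$ be unimodal and let $L_s,\dots,L_{t-1}$ be radial steps. Replacing their weights by $\alpha_u(\cdot/\lambda_u)$ and $\beta_u(\cdot/\lambda_u)$, with $\lambda_u\ge1$, multiplies $\langle v,L_{s,t}\sigma\rangle$ by at most $\prod_u\lambda_u^n$.*

Proof. Replace one step at a time. In the pairing, each weight of that step is integrated against a product of two unimodal functions, so (6) applies. ■

The next lemma shows that radial selection cannot flatten a population in one direction.

**Lemma 2** *Suppose that both weights of $L_u$ are at least $1-m_u$ on $B_{\tau_u}$, where $\sum_{u=s}^{t-1}m_u\le1/2$. Let $\sigma=L_{s,t}1_{B_\tau}$ and $\Lambda=\tau^{-1}+\sum_u\tau_u^{-1}$. Then every slab of width $w$ has $\sigma$-mass at most $2nw\Lambda|\sigma|$.*

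Proof. Replace each weight of $L_u$ by its minimum with $1-m_u$. The resulting function $\sigma'$ satisfies $\sigma/2\le\sigma'\le\sigma$. Each new weight $\alpha'$ is constant on $B_{\tau_u}$. Thus, for $|z|\le w$,

$$\alpha'(x+z)\le\alpha'(x/\lambda_u),\qquad\lambda_u=1+w/\tau_u.$$

The same holds for $1_{B_\tau}$ with the factor $1+w/\tau$. Let $\sigma''$ result from all these dilations. Then $\sigma'(\cdot+z)\le\sigma''$ for $|z|\le w$. By Lemma 1 and (6), $|\sigma''|\le e^{nw\Lambda}|\sigma'|$.

A slab of width $w$ is the difference of two half-spaces related by such a translation. Its $\sigma'$-mass is therefore at most $|\sigma''|-|\sigma'|\le(e^{nw\Lambda}-1)|\sigma'|$. Subdividing into thinner slabs and passing to the limit gives $nw\Lambda|\sigma'|$. ■

### 3.4 Scale Estimates

Consider probability measures $\rho_0,\rho_1,\dots$ on $\Omega$, with medians $R_t$ and trial laws $\nu_t$. Given $\varphi\in[0,1/4]$, define

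$$Q_t(w)=\sup_x\rho_t(B(x,w)),\qquad z_t^3=\sup_{w>0}\frac{(Q_t(w)-\varphi)_+^4}{w},\qquad S_t=1+\sum_{s<t}z_s.$$

Let $w'\ge w$. Splitting according to whether $|b-b'|\le w'$, and using (5), gives $\nu_t(B(x,w))\le Q_t(w')^2+Cw/w'$. The choice $w'=w^{2/3}/z_t$ yields

$$\nu_t(B(x,w))\le Cz_tw^{1/3}+2\varphi^2. \tag{7}$$

If this $w'$ is smaller than $w$, then (7) is trivial.

We use three conditions, with tolerances $\zeta,\varphi,\varepsilon\ge0$ and constants $C_1,K\ge1$. They describe selection, the absence of tight clusters, and centering.

- **(A)** $\rho_{t+1}(g>r)\le\min\{\rho_t(g>r),\ \Phi\rho_t(g>r)+\zeta\}$ for all $r$.
- **(B)** $Q_t(w)\le C_1S_tw^{1/3}+\varphi$ for all $w>0$.
- **(H)** $\rho_t(B_{\theta w})\ge\theta^nQ_t(w)/K-\varepsilon$ for all $w>0$ and $0<\theta\le1$.

Condition (B) implies

$$\frac{(Q_t(w)-\varphi)_+^4}{w}\le C_1^3S_t^3\,Q_t(w),\qquad\text{and hence}\qquad S_{t+1}\le(1+C_1)S_t. \tag{8}$$

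**Lemma 3** *Fix $t_0,C_1,K$. There are $C,c>0$, $q\in(0,1)$ and $\gamma\in(0,1/3]$ such that the following holds whenever $\zeta,\varphi,\varepsilon$ are sufficiently small. Suppose that $4R_{t_0}\le\bar r$, that (A) holds for $t<t'$, that (B) holds for $t\le t'$, and that (H) holds for $t_0\le t<t'$. Then for $t_0\le s\le t\le t'$:*

1. *$c^{t-s}R_s\le R_t\le Cq^{t-s}R_s$, and $R_{t_0}\ge c$.*
2. *$Q_t(w)\le C(w/R_t)^{1/3}+\varphi$.*
3. *$\rho_t(|x|>AR_t)\le CA^{-\gamma}+C\zeta$ for all $A>0$.*
4. *Let $(t-s)\varphi\le1/4$. For $s\le u<t$, let $L_u$ be a radial step whose weights are at least $1-Q_u(2r)$ on $B_r$ for every $r\le R_u/2$. Then $\sigma=L_{s,t}1_{B_\tau}$ gives mass at most $Cw(R_t^{-1}+\tau^{-1})|\sigma|$ to every slab of width $w$.*

Proof. By (A), $R_t$ is nonincreasing. Since $Q_t(2R_t)\ge1/2$, (H) gives $\rho_t(B_{R_t/8})\ge c$. Take the base in this ball, the donors in $B_{2R_t}$, and $F\le1/32$. This shows that $\nu_t(g\le R_t/2)\ge c$. By (A) and (4), the median halves within a bounded number of generations. This proves the upper bound in part 1.

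We next show that

$$R_tS_t^3\le C. \tag{9}$$

Choose $\eta>0$ with $(1+\eta)^3q<1$, and call $u$ *fast* if $z_u>\eta S_u$. At a fast time, the definition of $z_u$ and (8) provide $w\le(\eta S_u)^{-3}$ with $Q_u(w)\ge(\eta/C_1)^3$. By (H), $\rho_u(B_w)\ge c$. By (A) and (4), $R_{u+k}\le8w$ for a constant $k$; this is trivial if $8w>\bar r$. Thus $R_{u+k}\le CS_u^{-3}$.

Let $u$ be the last fast time in $[t_0,t-k]$. Then

$$S_t\le(1+C_1)^{k+1}(1+\eta)^{t-u}S_u,\qquad R_t\le Cq^{t-u}S_u^{-3},$$

and (9) follows. If there is no such time, start from $S_{t_0}\le(1+C_1)^{t_0}$ instead.

Part 2 follows from (B) and (9). Applying (B) with $w=2R_t$ gives $R_t\ge cS_t^{-3}$. Together with (8) and (9), this gives the lower bounds in part 1.

By (A) and (4), $\rho_t(|x|>5R_s)\le(1-c)^{t-s}+C\zeta$, and $R_s\le C^{t-s}R_t$ by part 1. Choosing $t-s$ to be a small multiple of $\log A$ proves part 3. If this choice would make $s<t_0$, use $s=t_0$. That suffices because $\Omega$ is bounded, so only $A\le C/R_t\le C^{t-t_0+1}$ need be considered.

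For part 4, apply Lemma 2 with $\tau_u=\kappa\sqrt{R_uR_t}$ and $m_u=Q_u(2\tau_u)$. Parts 1 and 2 give $m_u\le C\kappa^{1/3}q^{(t-u)/6}+\varphi$. For a small constant $\kappa$ we get $\sum m_u\le1/2$ and $\sum\tau_u^{-1}\le C/R_t$. ■

## 4 Infinite Population Analysis

Let $p_t=\Phi^tp_0$, with median $r_t$. In this section $D_t$ and $\nu_t$ are those of $p_t$. By (3), $p_{t+1}\le p_t+\nu_t$, so the densities of $p_t$ and $\nu_t$ are at most $C2^t$. In particular $r_t\ge c2^{-t}$. By (4) and (7), conditions (A) and (B) hold with $\zeta=\varphi=0$.

**Proposition 1** *There are $t_0,K,C$ such that $p_{t_0}(g\le\bar r/4)\ge3/4$ and, for all $t\ge t_0$, the measure $p_t$ satisfies (H) with $\varepsilon=0$ and gives mass at most $Cw/r_t$ to every slab of width $w$.*

Proof. We enclose $p_t$ between two unimodal functions of comparable mass. Since $p_0(g\le r)>0$ for every $r>0$, (4) shows that $p_t(g>r)\to0$ for every $r>0$.

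*Step 1: distant points.* Let $\iota=4^{-(n+2)}$. If $4r_s\le\bar r$, then $p_u(g>4r_s)\le(1-\omega/8)^{u-s}$ for $u\ge s$. Hence there are constants $A\ge4$ and $k$ such that $\nu_u(g>Ar_s)\le\iota$ whenever $Ar_s\le\bar r$ and $u\ge s+k$. For these $u$, (4) gives $p_u(g>Ar_s)\le\iota^{u-s-k}$. On $\{g>Ar_s\}$, (3) then yields

$$p_{u+1}\le\iota\,p_u+C2^u\iota^{u-s-k}.$$

Put $\varrho_t=Ar_{\lfloor t/2\rfloor}$. Choose $t_0\ge2k$ with $\varrho_{t_0}\le\bar r$ and $p_{t_0}(g\le\bar r/4)\ge3/4$. Iterating the last inequality gives $p_{t+1}\le C2^{-(n+1)t}$ on $\{g>\varrho_t\}$ for $t\ge t_0$.

*Step 2: the enclosure.* Let $\lambda_t=1+C_0\varrho_t$, and consider the nonincreasing functions

$$r\mapsto\nu_t(g>r)\,1_{\{r\le\varrho_t\}},\qquad r\mapsto p_t(g\ge r)\,1_{\{r\le\varrho_t\}}.$$

Evaluating them at $r=\lambda_t|x|$ gives the weights of a radial step $L_t^-$. Evaluating them at $r=|x|/\lambda_t$ gives $L_t^+$. Both steps use $D_t$. If $B$ is a centered ball containing $\Omega$, then (2) and Step 1 give

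$$L_t^-p_t\le p_{t+1}\le L_t^+p_t+C2^{-(n+1)t}1_B. \tag{10}$$

Let $a>0$ be a small constant. At a point with $|x|\le a2^{-t}$, the weight of a stay at time $u<t$ is at least $1-Ca2^{u-t}$, both in (3) and in $L_u^-$. Consequently, for a suitable $c$, the unimodal function $\sigma_t=cL^-_{t_0,t}1_{B_{a2^{-t_0}}}$ satisfies

$$(c/2)\,1_{B_{a2^{-t}}}\le\sigma_t\le p_t. \tag{11}$$

Iterating (10) gives $p_t\le C\sum_{u=t_0}^t2^{-(n+1)u}L^+_{u,t}1_B$. Let $E$ be symmetric and convex. By (6), Lemma 1 and (11) at time $u$,

$$(L^+_{u,t}1_B)(E+x)\le\Big(\prod_{j=u}^{t-1}\lambda_j^{2n}\Big)(L^-_{u,t}1_B)(E)\le C2^{nu}\Big(\prod_{j=u}^{t-1}\lambda_j^{2n}\Big)\sigma_t(E).$$

Summing over $u$, we obtain

$$p_t(E+x)\le e^{CI_t}\sigma_t(E),\qquad I_t=1+\sum_{u\le t}r_u. \tag{12}$$

*Step 3: $I_t$ is bounded.* Fix $t\ge t_0$ and put $r=r_t/2$. By (6) and (12), $\sigma_t(B_{r/4})\ge e^{-CI_t}$. Suppose that $r_{t'}>r$ for some $t'>t$. Then $\prod_{u=t}^{t'-1}\nu_u(g>r)\ge1/2$ by (4), and $p_u(g>r)\ge1/2$ throughout this period. Hence (3) gives

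$$p_{t'}\ge\tfrac12G_{t,t'}\sigma_t,\qquad G_u\mu=1_{B_{r/2}}\big(\mu+\tfrac12\,\mu*D_u\big).$$

For an integer $\ell\ge1$, each $D_u$ gives mass at least $c/\sqrt\ell$ to the ball of radius $r/(8\sqrt\ell)$. Keep only the stays and these short jumps. By Kolmogorov's maximal inequality, a walk with $\ell$ independent symmetric steps of at most this size remains within $r/4$ of its start with probability at least $3/4$.

So $\ell$ steps of $G$ turn unit mass in $B_{r/4}$ into mass at least $\frac34(1+c/\sqrt\ell)^\ell$ in $B_{r/2}$. Since $G_{t,u}\sigma_t$ is unimodal, at least a fraction $2^{-n}$ of its mass in $B_{r/2}$ lies in $B_{r/4}$. For a large constant $\ell$, the mass in $B_{r/4}$ therefore doubles every $\ell$ steps. Since $|p_{t'}|=1$, we conclude that $t'-t\le CI_t$.

Let $s_0=t_0$, and let $s_{j+1}$ be the first time at which the median is at most $r_{s_j}/2$. Then

$$I_{s_{j+1}}\le I_{s_j}+(s_{j+1}-s_j)\,r_{s_j}\le(1+C2^{-j})I_{s_j}.$$

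Thus $I_t$ is bounded.

Now (6), (11) and (12) give (H) with $K=\sup_te^{CI_t}$. Lemma 3 therefore applies to $(p_t)$. Its fourth part, applied to $\sigma_t$ and combined with (12), gives the slab bound. ■

## 5 Finite Population Analysis

For a finite population, the infinite-population limit is useful only during an initial period. Afterwards the centering has to be renewed from the population itself. For this we need a fourth condition.

- **(W)** Every slab of width $w$ has $\rho_t$-mass at most $K'w/R_t+\varepsilon$.

Let $\mathcal C_T$ consist of $\mathbf R^n$ and all intersections of at most $T+1$ sets, each of which is a slab or an open or closed ball.

### 5.1 Renewal of the Centering

The following proposition is deterministic.

**Proposition 2** *Fix $t_0,C_1,K$. There is $K_1$ with the following property. For every $K'\ge K_1$ and every sufficiently small $\varepsilon>0$ there is $T$, and for every sufficiently small $\zeta>0$ there is $t_1\ge t_0+T$, such that the implication below holds when $\varphi\le\zeta$.*

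*Let $t>t_1$. Assume the hypotheses of Lemma 3 with $t'=t$, condition (W) at times $t_0,\dots,t-1$, and*

$$|\rho_{u+1}(E)-\Phi\rho_u(E)|\le\zeta\qquad(E\in\mathcal C_T,\ u<t). \tag{13}$$

*Then $\rho_t$ satisfies (W), and it satisfies (H) with $K$ replaced by $1$.*

Proof. We choose constants in the order $\eta,\delta,\delta_1,\varepsilon,m,T,\zeta,t_1$. The constants $C,c$ do not depend on the last five.

Put $s=t-T$. For $s\le u\le t$, let $L_u$ be the radial step that uses the step law of $\rho_u$ and the weights

$$\alpha_u(x)=\nu_u(|\cdot|>|x|),\qquad\beta_u(x)=\rho_u(|\cdot|\ge|x|).$$

Thus $L_u\rho_u$ is the law of the winner when points are compared by their norms.

By (2), this comparison can disagree with comparison by $g$, for a target $x\in B_{AR_u}$ near $0$ and a trial $y$, only if $\big||y|^2-|x|^2\big|\le C(AR_u)^3$. A line meets this shell in length at most $C(AR_u)^{3/2}$. By Lemma 3, for $A$ large in terms of $\zeta$, we have $|x|\le AR_u$ and $|b-b'|\ge R_u/A$ except with probability $C\zeta$. Since $R_u\le Cq^u$ and $F$ has a bounded density, taking $t_1$ large makes $L_u\rho_u$ and $\Phi\rho_u$ differ by at most $C\zeta$ in total variation.

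Let $\mu_u=L_{s,u}\rho_s$. If $E$ is a ball, a slab or $\mathbf R^n$, then $L_{j,u}^*1_E$ is a mixture of indicators from $\mathcal C_T$, with total weight at most $2^{u-j}$. Telescoping (13) gives

$$|\mu_u(E)-\rho_u(E)|\le\zeta':=C2^T\zeta. \tag{14}$$

We will show that almost all of $\mu_t$ is unimodal. Let $v_u=L_{u,t}^*\beta_t$. This unimodal function measures how much a point at time $u$ contributes at time $t$. Since $1/2\le\langle\beta_t,\rho_t\rangle\le1$, (14) gives

$$1/3\le\langle v_u,\mu_u\rangle\le2. \tag{15}$$

Put $q_1=q^{\gamma/4}$, and choose $\eta\in(0,1/2)$ and $\xi$ with $(1+\eta)q_1<\xi<1$. Write a jump at time $u<t$ as $Uh$. Given a proper subspace, call the jump *good* if $|h|\le R_u/\delta$ and $h$ has distance at least $\delta R_u$ from the subspace. By (W) and Lemma 3, we can fix $\delta>0$ so that, for small $\varepsilon$ and $\zeta$, this has probability at least $1-\eta$. In a sequence of jumps, the subspace is always the span of the earlier good vectors.

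If $h_1,\dots,h_n$ are successive good vectors at times at most $j$, then

$$\sum_{i=1}^n[-h_i,h_i]\supset B_{cR_j}. \tag{16}$$

To see this, shorten each vector drawn at time $u$ by the factor $R_j/R_u$. The resulting lengths are at most $R_j/\delta$, and the Gram–Schmidt heights are at least $\delta R_j$.

*Step 1: minorization.* There is a constant $\delta_1>0$, smaller than the constant in (16), with the following property. Let $\pi_j$ be the uniform probability measure on $B_{\delta_1R_j}$. If $0\le\mu\le\mu_u$, $|\mu|\ge m$ and $j=u+n+1\le t$, then

$$L_{u,j}\mu\ge c_m\pi_j, \tag{17}$$

where $c_m>0$, provided $\zeta'$ is small in terms of $m$.

We use $n+1$ consecutive jumps. The medians at these times are comparable, and $\beta_u,\dots,\beta_{u+n}\ge1/2$ on $B_{R_{u+n}/2}$.

Require the last $n$ jumps to be good, with $|U|$ at most a constant so small that their total length is at most $R_{u+n}/4$. By (16), if $\delta_1$ is small, these jumps produce a displacement with density at least $cR_u^{-n}$ on $B_{2\delta_1R_u}$. It remains to put mass into $B_{\delta_1R_u}$ with the first jump.

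By Lemma 3 and (14), $\mu(B_{AR_u})\ge m/2$ for some $A$ depending on $m$. Hence some ball $B'$ of radius $\delta_1R_u/8$ has $\mu$-mass bounded below in terms of $m$. By (14), so is its $\rho_u$-mass. Take the base $a$ and the donor $b'$ in $B'$. Take $b\in B_{\delta_1R_u/4}$, which has probability at least $c$ by (H) when $\varepsilon$ is small. Finally take $F<1$ sufficiently close to $1$. Then

$$a+F(b-b')=(a-b')+b-(1-F)(b-b')\in B_{\delta_1R_u}.$$

This proves (17).

Write $\bar v_j=\langle v_j,\pi_j\rangle$. Applying (17) with $\mu=\mu_u$ and $m=1/2$, and using (15), gives

$$\bar v_j\le C\qquad(s+n+1\le j\le t). \tag{18}$$

*Step 2: a small mass has a small influence.* We claim that, for $0\le\mu\le\mu_u$,

$$\langle v_u,\mu\rangle\le C|\mu|^{1/2}\Big(\xi^{t-u}+\sum_{j=u+1}^t\xi^{j-u}\bar v_j\Big). \tag{19}$$

Let $\psi_j(y)=\min\{1,(R_j/|y|)^\gamma\}+\zeta$. Split the integral below at $|x+z|=\sqrt{R_uR_j}$. Lemma 3 and (14) give, uniformly in $z$,

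$$\int\psi_j(x+z)\,\mu(dx)\le C\min\{|\mu|,\ (R_j/R_u)^{\gamma/2}+\zeta'\}\le C|\mu|^{1/2}q_1^{j-u}, \tag{20}$$

provided $\zeta'\le q_1^{2T}$.

Expand $L_{u,t}\mu$ into sequences of stays and jumps, stopping at the $n$th good jump. Bound all weights before that jump by one. The displacement is then independent of the starting point. At each time, a stay has weight one and the jumps that are not good have total weight at most $\eta$. So the sequences that stop after exactly $\ell$ steps have total weight at most $(\ell+1)^n(1+\eta)^\ell$. The same bound, with $\ell=t-u$, holds for the sequences that never stop.

Consider a sequence that stops on arrival at time $j$, and fix its vectors $h$. The sum of its good jumps is uniform on a parallelepiped $\Pi\supset B_{\delta_1R_j}$. Therefore

$$\mathrm{Unif}(\Pi)\le2^n\,\mathrm{Unif}(2\Pi)*\pi_j.$$

By Anderson's inequality for $v_j$ and the tail bound in Lemma 3,

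$$\pi_j*(\beta_{j-1}v_j)\le C\bar v_j\psi_j.$$

Thus (20) bounds the contribution of this sequence by $C|\mu|^{1/2}q_1^{j-u}\bar v_j$. For a sequence that never stops, use $\beta_t\le C\psi_t$ instead. Summing over all sequences proves (19).

*Step 3: splitting.* Let $\mathcal I$ be the set of integers in $[s+2n+1,\ t-T/2]$. Apply (19) with $\mu=\mu_u$, and sum over $u+1\in\mathcal I$. By (15) and (18),

$$\sum_{j\in\mathcal I}\bar v_j\ge cT-C.$$

After changing constants, this also holds for the part $\mathcal I'$ of $\mathcal I$ in some residue class modulo $n+1$.

We decompose $\mu_u=\sigma_u+\mu_u'$ into nonnegative measures, starting from $\sigma_s=0$ and evolving both parts by $L_u$. At each $j\in\mathcal I'$ for which $|\mu'_{j-n-1}|\ge m$, we transfer $c_m\pi_j$ from $\mu_j'$ to $\sigma_j$. This is possible by (17).

The quantity $\langle v_u,\mu_u'\rangle$ starts at a value at most $2$. It is constant between transfers, and it drops by $c_m\bar v_j$ at a transfer. If $T$ is large in terms of $m$, transfers cannot occur at all $j\in\mathcal I'$. So $|\mu_u'|<m$ for some $u\ge s+n$. By (18) and (19),

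$$\langle\beta_t,\mu_t'\rangle\le\langle v_u,\mu_u'\rangle\le C\sqrt m.$$

Choose $r$ with $\rho_t(|x|>r)\le m^{1/4}\le\rho_t(|x|\ge r)$. Then $\beta_t\ge m^{1/4}$ on $B_r$, so $|\mu_t'|\le Cm^{1/4}+2\zeta'$. For small $m$ and $\zeta'$, it follows that $\sigma_t$ and $\rho_t$ differ by at most $\varepsilon/2$ on every ball and every slab.

The measure $\sigma_t$ is a positive combination of the measures $L_{j,t}\pi_j$, so it has a unimodal density. By (6), $\rho_t$ satisfies (H) with constant $1$. Moreover, $\delta_1R_j\ge R_t$ for all $j\in\mathcal I$ when $T$ is large. Part 4 of Lemma 3 then bounds the $\sigma_t$-mass of a slab of width $w$ by $K_1w/R_t$. Here $K_1$ depends only on the constants of Lemma 3, and in particular not on $K'$. This proves (W). ■

### 5.2 Proof of Theorem 1

We may assume that $N$ is large. Let $\rho_t$ be the empirical measure of generation $t$, and set

$$\varphi=N^{-1/2},\qquad J=\lfloor\sqrt N/40\rfloor,\qquad t^*=\lfloor\exp(c_*\sqrt N)\rfloor,$$

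where $c_*>0$ is chosen last. Take $t_0$ and $K$ from Proposition 1. The constant $C_1$ will be determined below by (7) and $\sup p_0$ alone. Take $K'$ large, and then take $\varepsilon,T,\zeta,t_1$ from Proposition 2, with $\varepsilon\le1/20$ and $\zeta\le\varepsilon/2$.

Given generation $t$, the members of the next generation are independent. Their average law is within $O(1/N)$ of $\Phi\rho_t$ in total variation, and the law of each trial is at most $2\nu_t$.

**Five events.** The following events hold simultaneously with probability at least $1-C/N$.

*(E1) For $t\le t_1$, the measures $\rho_t$ and $p_t$ differ by at most $\zeta$ on all balls, on all slabs, and on $\{g\le\bar r/4\}$.*

Trace two members backward through their targets, bases and donors. With probability $1-O(1/N)$, no index is repeated within a generation. In that case the two members are independent with law $p_t$. Hence $E(\rho_t(E')-p_t(E'))^2\le C/N$ for every Borel set $E'$. Apply Chebyshev's inequality to the stated sublevel set and to the cells of a fixed fine grid. The cells control all balls and slabs, because $p_t$ has a bounded density on a compact set.

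*(E2) For $u<t^*$, the bound (13) holds on $\mathcal C_T$ and on all sublevel sets of $g$.*

This class has finite VC dimension. So the failure probability is at most $Ce^{-cN}$ per generation [18]. The usual symmetrization proof requires only independence.

*(E3) List the initial points and the trials in order of creation. For each listed point $y$, each $t\le t^*$, and each $w=2^{-j}$ with $0\le j\le(t^*)^2$, consider the later points created before generation $t$ is formed. The number of them in $B(y,2w)$ is at most twice the sum of their conditional probabilities of falling there, plus $\sqrt N/4$.*

The exponential of the count minus twice this sum is a supermartingale. Each choice of $(y,t,w)$ therefore fails with probability at most $e^{-\sqrt N/4}$.

*(E4) Up to time $t^*$, no member $x$ survives $\lfloor J/5\rfloor$ consecutive generations $u$ in which $4R_u\le\bar r$ and $g(x)>4R_u$.*

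By (4), such a member is replaced with probability at least $c$ in each of these generations.

*(E5) For $t\le t^*$, we have $Z_t\le e^{c'J}Y_t$, where $Z_t=\sum_i|x_i^t|^{-1/2}$, $Y_0=N$ and*

$$Y_{t+1}=\big(1+C_2Q_t(\delta_0R_t)\big)Y_t+C_2N(\delta_0R_t)^{-1/2}.$$

Here $c'>0$ satisfies $e^{-2c'}>q^{1/4}$, and $\delta_0$ is a small constant chosen below.

By (5), $E|a+Fd|^{-1/2}\le C\max\{|a|,|d|\}^{-1/2}$. Split according to whether $|d|\le\delta_0R_t$. For a suitable $C_2$, independent of $\delta_0$, the conditional mean of $Z_{t+1}$ is then at most the right side of the recursion with $Z_t$ in place of $Y_t$. Thus $E[Z_t/Y_t]\le C+t$, and Markov's inequality applies.

For small $c_*$, union bounds give a total failure probability of at most $Ce^{-c\sqrt N}$ for (E2)–(E5).

**The induction.** Assume (E1)–(E5). Condition (A) follows from (E2) and the replacement rule, and (E1) gives $4R_{t_0}\le\bar r$. We prove by induction that (B) holds for $t\le t^*$, and that (H) and (W) hold for $t_0\le t\le t^*$. Suppose these statements hold before time $t$.

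First, if $t>J$, no member of generation $t$ has survived since generation $t-J$. Suppose that $x$ has, and let $s=t-\lceil J/2\rceil$. By Lemma 3, we can fix $\delta_0$ so that $1+C_2Q_u(\delta_0R_u)\le q^{-1/4}$ for $t_0\le u<t$. Solving the recursion then gives $Y_s\le CNR_s^{-1/2}$. By (E5),

$$g(x)\ge cZ_s^{-2}\ge cN^{-2}e^{-2c'J}R_s.$$

For $s+J/4\le u<t$ we have $R_u\le Cq^{J/4}R_s$, and hence $g(x)>4R_u$. This contradicts (E4).

Next, consider a ball of dyadic radius $w$ in the range of (E3). Among the members of generation $t$ in this ball, let $y$ be the one created first. All the others lie in $B(y,2w)$ and were created later, over at most $J$ generations. By (7) and (E3), the ball contains at most

$$1+CNS_tw^{1/3}+8JN\varphi^2+\sqrt N/4\le CNS_tw^{1/3}+\sqrt N/2$$

members. This $C$ depends only on the constant in (7) and on $\sup p_0$. Since $S_t\le(1+C_1)^t$, the term $CNS_tw^{1/3}$ is at most one at the smallest radius in (E3). Rounding radii upward now proves (B) at time $t$, and fixes $C_1$.

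If $t_0\le t\le t_1$, then (H) follows from Proposition 1 and (E1). The tail bound of Lemma 3 for $p_t$, together with (E1), gives $R_t\le Cr_t$. So Proposition 1 also gives (W), with $K'$ independent of $t_1$. If $t>t_1$, then Proposition 2 gives (W), and it gives (H) with constant $1$. This completes the induction.

**The rate.** Let $t_1<t\le t^*$. Put $R'=(1+\frac1{100n})R_t$ and $\theta=1-\frac1{2n}$. Then $\rho_t(B_{R'})\ge1/2$, and (H) with constant $1$ gives $\rho_t(B_{\theta R'})\ge1/5$. With probability at least $\omega/(160\sqrt n)$, a trial drawn from $\nu_t$ has

$$|a|\le\theta R',\qquad|b|,|b'|\le R',\qquad a^T(b-b')\le0,\qquad F\le\frac1{4\sqrt n}.$$

Such a trial $y$ satisfies

$$|y|^2\le\Big(\theta^2+\frac1{4n}\Big)R'^2\le\Big(1-\frac1{2n}\Big)R'^2.$$

By (2), $g(y)\le(1-\frac1{5n})R_t$.

Let $k=\lceil160\sqrt n/\omega\rceil$. We may assume that $\zeta$ was chosen with $e^{-1}+k\zeta\le1/2$. Then (A) and (4) give $R_{t+k}\le(1-\frac1{5n})R_t$ whenever $t+k\le t^*$. Since $5nk\le1000n^{3/2}/\omega$ and $|x|\le Cg(x)$, the theorem follows. The times $t\le t_1$ are absorbed into $C$. ■

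## 6 The End of the Linear Phase

Proof of Theorem 2. After normalization, $f(x)=|x|^2$. Let $M_t=\min_i|x_i^t|$, and let $P_t$ be the conditional probability that $M_{t+1}<M_t$.

Suppose that $P_t\ge p>0$. Then some ordered triple of members produces a feasible trial of norm less than $M_t$ with probability at least $p/N$. With probability at least $(p/N^4)^{N-3}$, all the other $N-3$ targets draw this triple and obtain such a trial. By symmetry in the donors, each of the three remaining targets draws a trial of norm at least $M_t$ with probability at least $1/2$.

In the resulting generation, $N-3\ge4$ members lie on one line, and they are strictly better than the other three. Now suppose that every target draws its base and donors from these collinear members. Suppose also that each of the other three targets draws an endpoint of their segment as its base, an inward difference, and $F\le1$. By convexity, these three trials are accepted. This event has probability at least $N^{-3N}\omega^3$, and it leaves the whole population on the line forever.

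With probability one, no such line passes through $0$. To see this, fix the scale factors, the indices and a finite pattern of acceptances. Translating all initial points by a common vector translates the line by that vector. Since $n\ge2$, Fubini's theorem shows that the line contains $0$ only for a null set of initial populations. There are only countably many choices of indices and patterns.

By Lévy's zero–one law, almost surely either $M_t$ is bounded away from zero or $P_t\to0$. In the first case we are done. In the second, let $G_t=\log(M_t/M_{t+1})$. By (5), the conditional probability that $G_t>z$ is at most $\min\{P_t,CNe^{-z}\}$. So the conditional means of $G_t$ tend to zero, and the conditional second moments are bounded. The strong law for martingales gives $\sum_{s<t}G_s=o(t)$. ■

## 7 Discussion

Theorem 1 shows that differences within a population can control both the length and the directions of the steps. The same mechanism locates the global basin and then sustains a linear rate. Theorem 2 shows that, on convex quadratics, this regime is only metastable.

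Three restrictions remain. First, the nonincreasing density and the crossover rate of one are essential to our proof. We do not cover a fixed scale factor, dither on $[1/2,1]$, or coordinate-wise crossover. Second, the population size required by the proof depends on the problem, including its conditioning. Assumption 1 permits arbitrarily narrow global basins, so a bound polynomial in $n$ could hold only for a smaller class, such as convex quadratics.

Third, the constraints must be inactive at the minimizer. Infeasible trials are simply rejected, so polytopes need no special treatment during the run. At an active constraint, however, the small sublevel sets are no longer nearly symmetric about the solution. That part of the problem posed in [9] is not settled here.
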